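\documentclass[onecolumn,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\bF}{\mathbb{F}}
\newcommand{\bV}{\mathbb{V}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cJ}{\mathcal{J}}

\begin{document}

\title{Power-Sum Coding: Order-Optimal Redundancy for Private Minibatch Gradient Computation with Linear Decoding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A dataset of samples in $\bF_q^m$ is stored on workers that each have room for a $1/K$ fraction of it, and any $T$ workers must learn nothing about it. Later, a master asks for the sum of a polynomial of degree at most $d$ over a minibatch, and obtains it by adding one symbol from each worker. Lagrange Coded Computing does this with about $dK$ workers. Harmonic Coding uses $(d-1)K+2$ for the full batch and $T=1$. We determine the order of the necessary redundancy when the encoder and the workers' computations are \emph{arbitrary}. For fixed $d\ge2$ and $T\ge1$, sufficiently large odd $q$, and no limit on the number of samples, the minimum number of workers is
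\[
K+\Theta\big(\min\{K,\sqrt{Km^{d-2}}\}\big).
\]
Thus, when $K\gg m^{d-2}$, the degree disappears from the leading term. The upper bound in this regime comes from a new scheme, Power-Sum Coding, which stores nonlinear parities of masked samples. The converse assumes no structure on the encoder. We also show that, in characteristic greater than $d$, linear encoders need $\Omega(dK)$ workers, so they can be worse by an unbounded factor.
\end{abstract}

\section{Introduction}

A training algorithm repeatedly asks for sums of the form
\begin{align}\label{eq:task}
\sum_{j\in\cJ} g(X_j),
\end{align}
where $X_1,\dots,X_M$ are samples, $\cJ$ is a minibatch, and $g$ is a coordinate of the per-sample gradient. Both $g$ and $\cJ$ change between iterations, while the stored data stays fixed. If each worker can hold a $1/K$ fraction of the dataset, then $K$ workers suffice when privacy is not required. We ask how many more are needed to hide the data from any $T$ workers, when $g$ is a polynomial of degree at most $d$.

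In the standard solutions, the number of workers grows with the product of $d$ and $K$. Lagrange Coded Computing (LCC) \cite{lcc} uses $d(K+T-1)+1$ workers. For the full batch and $T=1$, Yu and Avestimehr \cite{harmonic} reduced this to $(d-1)K+2$ with Harmonic Coding. They proved this number optimal in large characteristic, among linear schemes in which each worker applies $g$ to one coded input. These converses leave open whether the factor of order $d$ is the price of privacy or a consequence of the class of schemes.

We answer this question for minibatch requests. We keep linear decoding, but let the encoder and the workers compute anything. For samples of dimension $m$ over a large field of odd characteristic, and fixed $d\ge2$ and $T$, we show that the number of workers needed beyond $K$ is of order
\[
\min\{K,\sqrt{Km^{d-2}}\}.
\]
The lower bound holds for every number of samples. The upper bound may need many samples per worker. For quadratic functions, which include least-squares gradients, $K+\Theta(\sqrt K)$ workers are necessary and sufficient in every dimension, whereas LCC uses about $2K$. For higher degrees, the fraction of extra workers can tend to zero if and only if $K/m^{d-2}\to\infty$.

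The idea of the scheme, which we call Power-Sum Coding, is to store each sample only once, as $Y=X+z$. The worker holding $Y$ computes $g(Y)$. The correction $g(Y-z)-g(Y)$ is an affine function of the monomials of degree less than $d$ in $Y$. Workers that know $z$ compute it jointly from a parity of these monomials, taken over many masked samples. A parity is longer than a sample, but many samples share it. Each mask is also reused many times, at different workers. Balancing the cost of parities against the cost of masks gives the square root.

The converse shows that every scheme with little redundancy incurs both costs. We first prove that almost every sample has an \emph{owner}: a worker whose membership in a random set essentially decides whether that set can read the sample. Privacy then prevents a small set of workers from reading the samples it owns. The remaining workers must therefore hold additive shares of polynomials of degree $d-1$ in those samples, and we show that this requires a large amount of correlation.

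\noindent\textbf{Related Work.}
LCC builds on Shamir's scheme \cite{shamir} and is closely related to packed secret sharing \cite{fy}. Generalized LCC \cite{glcc} stores several coded vectors per worker, but for $T\ge1$ its total storage is still at least $d$ times the dataset. Our model is a form of homomorphic secret sharing with jointly encoded inputs. In that area, \cite{fikw,bw} determine the optimal \emph{download} rate of linear schemes, and \cite{biw} characterizes when separately shared inputs can be multiplied. Compact shares that can be converted for use in multiparty computation are studied in \cite{kikuchi}. Moments of the data have been encoded for straggler mitigation, without privacy \cite{moment}.

Several ingredients of our proofs are borrowed. Computing on a masked value and correcting afterwards goes back to Beaver \cite{beaver}. Our masks use replicated secret sharing \cite{isn,cdi}. They are indexed by subsets as in coded caching \cite{man}, and similar groupwise keys appear in secure gradient coding \cite{groupwise}. The converse uses conditionally independent copies as in \cite{zy}, together with linearity and dictatorship testing \cite{blr,bchks,prs}. Lemma \ref{lem:two} is similar in spirit to lower bounds for two-query locally decodable codes \cite{gkst}.

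\section{Problem Formulation}

Let $\bF=\bF_q$ and $\bV=\bF^m$, and let $K$ be a positive integer. The dataset is $X=(X_1,\dots,X_M)\in\bV^M$. An \emph{encoder} is an arbitrary randomized map from $X$ to $S=(S_1,\dots,S_N)$. Worker $n$ stores $S_n$, which must take values in a set of size at most $|\bV|^{M/K}$. For $B\subseteq[N]$, we write $S_B=(S_n)_{n\in B}$ and $B^c=[N]\setminus B$.

After encoding, the master announces a set $\cJ\subseteq[M]$ and a polynomial $g:\bV\to\bF$ of degree at most $d$. Each worker returns one element of $\bF$, which may be any function of $(S_n,g,\cJ)$. The scheme is \emph{valid} if the returned elements always add up to \eqref{eq:task}.\footnote{This covers every linear decoder whose coefficients depend only on the request, since the workers can apply the coefficients themselves. A vector-valued $g$ is handled one coordinate at a time.} It is \emph{$T$-private} if the distribution of $S_\cC$ does not depend on $X$ whenever $|\cC|\le T$.

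Let $N^*$ be the least $N$ for which a valid $T$-private scheme exists for some $M\ge1$. A valid scheme determines the whole dataset, because $\cJ$ can be a singleton and $g$ a coordinate. For uniform $X$ and $|\cC|=T$, we then have $H(X)=H(X|S_\cC)\le (N-T)H(X)/K$. Hence $N^*\ge K+T$, and our goal is to characterize $N^*-K$.

\section{Main Results}

\begin{theorem}\label{thm:main}
Fix $d\ge2$ and $T\ge1$. There are constants $c,C>0$, depending only on $d$ and $T$, such that for all $K,m\ge1$ and every odd prime power $q\ge(2K)^C$,
\[
c\,\min\{K,\sqrt{Km^{d-2}}\}\;\le\; N^*-K\;\le\; C\,\min\{K,\sqrt{Km^{d-2}}\}.
\]
\end{theorem}

The new part of the upper bound has the following explicit form. Let $r$ be the dimension of the space of polynomial functions of degree at most $d-1$ on $\bV$, modulo constants. Then $r\le\binom{m+d-1}{d-1}-1$. Put
\[
s=d(T-1)+1,\qquad u=s\lceil r/m\rceil .
\]

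\begin{theorem}\label{thm:ach}
Let $d\ge2$. For every integer $k>T$, Power-Sum Coding is a valid $T$-private scheme with
\[
N=K+\lceil uK/k\rceil+T(k+u-1)
\]
workers and $M=k\binom{N}{k+u}$ samples. It works over every finite field if $T=1$, and whenever $q\ge N^T$ otherwise.
\end{theorem}

For fixed $d$ and $T$ we have $u=O(m^{d-2})$. If $K\ge m^{d-2}$, the choice $k=\lceil\sqrt{uK}\rceil+T$ gives the upper bound in Theorem \ref{thm:main}. If $K<m^{d-2}$, that bound follows from LCC, whose decoder is linear. We prove Theorem \ref{thm:ach} in Section \ref{sec:ach} and the lower bound in Section \ref{sec:conv}.

\begin{remark}
Take $T=1$ and $K=100$. The numbers of workers compare as follows, where Harmonic Coding supports only the full batch.
\begin{center}
\begin{tabular}{l|ccc}
 & LCC & Harmonic & Power-Sum\\\hline
$d=2$, any $m$ & 201 & 102 & 120 \ ($k=10$)\\
$d=3$, $m=4$ & 301 & 202 & 143 \ ($k=20$)\\
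$d=10$, $m=1$ & 1001 & 902 & 168 \ ($k=30$)
\end{tabular}
\end{center}
This does not contradict the converse of \cite{harmonic}, which concerns linear encoders and one evaluation of $g$ per worker. We use the fact that a worker's portion of the data consists of many samples.
\end{remark}

For $d\ge3$, the encoder of Power-Sum Coding is nonlinear in general. For large $d$ this cannot be avoided. Call an encoder \emph{linear} if each $S_n$ is an $\bF$-linear function of $X$ and of a uniformly random key vector.

\begin{theorem}\label{thm:lin}
Suppose that the characteristic of $\bF$ exceeds $d$. For all $m$ and $M$, a valid $1$-private scheme with a linear encoder and arbitrary worker functions has $N\ge\frac12\lfloor d/4\rfloor K$.
\end{theorem}

The proof is in Appendix \ref{app:lin}. For fixed $m$ and large $K$, nonlinear encoders therefore save a factor of order $d$.

\begin{remark}
Our measure of cost is the number of workers at a given storage per worker. Power-Sum Coding does not minimize computation, since $k+u$ workers take part in processing each sample. It also needs many samples. For a fixed target $N\le(1+\varepsilon)K$ and fixed $m,d,T$, one can run a scheme of fixed size on disjoint groups of workers. The number of samples needed per worker is then independent of $K$.
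\end{remark}

\section{Achievability Scheme}\label{sec:ach}

\subsection{Example for $m=1$, $d=3$, $T=1$}

Consider a \emph{team} $B$ of $12$ workers, consisting of $10$ \emph{holders} and $2$ \emph{checkers}. Each member $n$ has a uniform mask $z_n$, known to every member of the team except $n$. Holder $n$ stores one masked sample $Y_n=X_n+z_n$. The checkers store the power sums
\[
P_1=\sum_n Y_n,\qquad P_2=\sum_n Y_n^2,
\]
each with the checker's own mask added. For a holder $a$,
\[
X_a^3=Y_a^3-3z_a\Big(P_2-\sum_{n\ne a}Y_n^2\Big)+3z_a^2\Big(P_1-\sum_{n\ne a}Y_n\Big)-z_a^3 .
\]
Holder $a$ computes the first term. Every other member knows $z_a$ and computes the terms involving what it stores. One of the other holders also adds $-z_a^3$ and cancels the contribution of the checkers' masks. So $X_a^3$ is a sum of locally computed values, and lower powers are handled in the same way.

A single team spends more storage on masks than on data. We therefore let \emph{every} $12$-subset $B\subseteq[N]$ be a team with its own $10$ samples. We draw one key $Z_D$ for every $11$-subset $D$, give it to the members of $D$, and set $z_n=Z_{B\setminus\{n\}}$ in team $B$. The masks of a given worker are distinct keys that it does not hold, so the scheme is private.

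Each worker stores $\binom{N-1}{11}+\binom{N-1}{10}=\binom N{11}$ symbols, and there are $10\binom N{12}$ samples. For $N=71$, the ratio is $1/50$. Thus $71$ workers suffice for $K=50$, compared with $102$ for Harmonic Coding and $151$ for LCC.

\subsection{General Scheme}

Let $b=k+u$ and $\ell=\lceil r/m\rceil$. Let $\psi:\bV\to\bV^\ell$ list $r$ functions, padded with zeros, such that every polynomial function of degree at most $d-1$ is an affine function of $\psi$.

\emph{Keys.} For every $t\in[T]$ and every $D\subseteq[N]$ of size $b-t$, draw an independent uniform key $Z_D\in\bV^{t\binom Tt}$ and give it to all members of $D$. For every $t$-subset $\cT\subseteq D^c$ and every $n\in\cT$, derive from $Z_D$ a \emph{pad} $\zeta_{D,\cT,n}\in\bV$, so that any $t\binom Tt$ of these pads are independent and uniform. If $T=1$, every pad equals $Z_D$. Otherwise, regard $Z_D$ as the coefficient vector of a polynomial and evaluate it at distinct points of $\bF$. At most $N^T$ points are needed.

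\emph{Teams.} Every $b$-subset $B\subseteq[N]$ is a team, with $k$ holders and $u$ checkers. Each holder $n$ is assigned a distinct sample $X_{B,n}$. The mask of a member $n$ is
\[
z_n=\sum_{\cT\subseteq B:\ n\in\cT,\ |\cT|\le T}\zeta_{B\setminus\cT,\,\cT,\,n}.
\]
The pad indexed by $\cT$ is known to all members of $B\setminus\cT$. Holder $n$ stores $Y_n=X_{B,n}+z_n$.

Encode the $k$ values $\psi(Y_n)$, coordinate by coordinate, with a systematic $[k+s,k]$ MDS code over $\bF$. For $T=1$ this is the single parity check code, and otherwise it can be a Reed--Solomon code. Cut the $s$ parity symbols into $u=s\ell$ vectors $P_n\in\bV$, one per checker. Checker $n$ stores $P_n+z_n$.

\emph{Validity.} We use the following lemma, proved in Appendix \ref{app:ach}.

\begin{lemma}\label{lem:ach}
For every team $B$, holder $a\in B$, and polynomial $g$ of degree at most $d$, the value $g(X_{B,a})$ is a sum of terms, each computable by a single member of $B$.
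\end{lemma}

Each worker adds up its terms over the samples in $\cJ$ and returns the result. Hence the scheme is valid.

\emph{Privacy.} Fix a set $\cC$ of $T$ workers, the dataset, and all keys $Z_D$ with $D\cap\cC\ne\emptyset$. Reveal the remaining keys in order of increasing $|D|$. For $D$ disjoint from $\cC$ and of size $b-t$, let $V_D$ be the list of vectors that members of $\cC$ store for the teams $B$ with $B\setminus\cC=D$. It has $t\binom Tt$ entries.

A key used in such a team has an index set that either meets $\cC$ or is contained in $D$. So $V_D$ depends only on $Z_D$ and on keys that are already fixed. In the team $D\cup\cT$, the key $Z_D$ enters only through the pads $\zeta_{D,\cT,n}$ with $n\in\cT$. A holder in $\cT$ stores its pad plus a fixed vector. A checker in $\cT$ stores its pad plus a function of the holders' pads. Thus $V_D$ is the image under a bijection of $t\binom Tt$ independent uniform pads.

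It follows that the lists $V_D$ are jointly uniform, whatever the dataset and the keys held by $\cC$. These keys and lists are all that $\cC$ stores, so the scheme is $T$-private.

\emph{Storage.} Put $\beta=(b-1)/N$, and note that $T\beta<1$. We have $\binom{N-1}{b-t-1}\le\binom{N-1}{b-1}\big(\frac{\beta}{1-\beta}\big)^t$. The number of vectors stored by a worker is therefore
\[
\binom{N-1}{b-1}+\sum_{t=1}^T t\binom Tt\binom{N-1}{b-t-1}
\le\binom{N-1}{b-1}\Big(1+\frac{T\beta}{(1-\beta)^T}\Big)
\le\binom{N-1}{b-1}\frac1{1-T\beta}.
\]
Dividing by $M=\frac{kN}{b}\binom{N-1}{b-1}$ gives $\frac{b}{k(N-T(b-1))}\le\frac1K$. This proves Theorem \ref{thm:ach}.

\section{Converse}\label{sec:conv}

We now prove the lower bound in Theorem \ref{thm:main}. It suffices to treat $T=1$. Let $X$ be uniform, take logarithms to base $2$, and set
\[
h=\log|\bV|,\qquad R=N-K\ge1,\qquad \epsilon=R/K,\qquad \Delta=\epsilon Mh .
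\]
Let $\eta>0$ be a sufficiently small constant depending only on $d$. If $\epsilon>\eta/2$, the bound already holds. So, using $q\ge(2K)^C$, we may assume that
\begin{align}\label{eq:small}
\epsilon\le\eta/2,\qquad \log(2N)\le\eta h/2 .
\end{align}
In this section and its appendices, $O(\cdot)$ hides only absolute constants.

Validity for $\cJ=\{j\}$ gives functions $F_{n,j,g}$ with $g(X_j)=\sum_nF_{n,j,g}(S_n)$. In particular, $X$ is a function of $S$, so
\begin{align}\label{eq:tc}
\sum_nH(S_n)-H(S)\le\Delta,\qquad\text{and hence}\qquad I(S_B;S_{B^c})\le\Delta\ \text{ for all }B.
\end{align}

To \emph{resample outside $B$} means to draw $S'$ from the conditional law of $S$ given $S_B$, conditionally independently of $S$. Let $X'$ be the dataset encoded by $S'$. Then $I(S;S'_D)=I(S_B;S_D)$ for $D\subseteq B^c$, and
\begin{align}\label{eq:diff}
g(X_j)-g(X'_j)=\sum_{n\notin B}\big(F_{n,j,g}(S_n)-F_{n,j,g}(S'_n)\big).
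\end{align}
This identity has the following consequence.
\begin{itemize}
\item[(R)] The pair $(S_{B^c},S'_{B^c})$ determines which $j$ have $X_j\ne X'_j$, and it determines $X_j$ for each of them.
\end{itemize}
To see this, write $x=X_j$. Linear choices of $g$ give $w=X_j-X_j'$. If $w_i\ne0$, the square of the $i$th coordinate gives $w_i(2x_i-w_i)$, and hence $x_i$, because $q$ is odd. The product of coordinates $i$ and $l$ then gives $x_iw_l+w_ix_l-w_iw_l$, and hence $x_l$.

Let $\pi_j(B)$ be the posterior probability, given $S_B$, of the true value of $X_j$. It is a function of $S$, and it equals $\Pr[X'_j=X_j\mid S]$ when we resample outside $B$. We say that $B$ \emph{reads} sample $j$ if $\pi_j(B)>1/2$. Our first lemma finds an owner for each sample.

\begin{lemma}\label{lem:own}
There is a function $o=(o_1,\dots,o_M)\in[N]^M$ of $S$ with the following property. For a uniformly random $B\subseteq[N]$, independent of $S$, the expected number of $j$ such that $o_j\in B$ but $B$ does not read $j$ is $O(\eta)M$.
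\end{lemma}

Write $J_D=\{j:o_j\in D\}$, and put $\delta=\eta/R$ and $\Lambda=\delta Mh$. Let $A$ contain each worker independently with probability $\delta$. Let $B$ be a uniformly random set, with $A,B,S$ independent. Define
\[
B_1=B\setminus A,\qquad B_2=B^c\setminus A,\qquad J=J_{A\cap B}.
\]
Then $A,B_1,B_2$ partition the workers, and $h\,\E|J|=\Lambda/2$. From now on, all entropies and mutual informations are conditioned on $(A,B)$. The next lemma shows that the samples in $J$ can be read by $B$, but mostly not by any one part of the partition.

\begin{lemma}\label{lem:est}
For $i=1,2$:
\begin{enumerate}
\item[(a)] $H(J)=O(\eta)\Lambda$;
\item[(b)] $H(X_J\mid S_B,J)=O(\eta)\Lambda$;
\item[(c)] $H(X_J\mid S_{B_i},J)\ge(\frac12-O(\eta))\Lambda$;
\item[(d)] $I(S_A;S_{B_i})=O(\eta)\Lambda$;
\item[(e)] $h\,\E\sum_{j\in J}\pi_j(A)=O(\eta)\Lambda$.
\end{enumerate}
\end{lemma}

The last lemma gives the dependence on $m$. It says that two additive shares of a suitable nonlinear function must be strongly correlated if neither reveals much about the argument.

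\begin{lemma}\label{lem:two}
Let $d\ge3$, and let $m$ be sufficiently large in terms of $d$. There are an integer $\tau\ge(m/4d)^{d-2}$ and a vector-valued polynomial $\phi$ of degree $d-1$ on $\bV$ with the following property. Let $Y\in\bV^n$, $C_1$ and $C_2$ be random variables with $C_1+C_2=(\phi(Y_1),\dots,\phi(Y_n))$. Put $\xi_i=nh-H(Y|C_i)$. Then
\[
I(C_1;C_2)\ge\tau\Big(\frac{nh}{8d}-\xi_1-\xi_2\Big)-nh .
\]
\end{lemma}

These lemmas are proved in Appendices \ref{app:own}--\ref{app:two}. To complete the converse, resample outside $A$, and let $J'=\{j\in J:X_j\ne X'_j\}$. By (e),
\begin{align}\label{eq:Jp}
h\,\E|J\setminus J'|=O(\eta)\Lambda .
\end{align}

\emph{A bound for all $d$ and $m$.} By (R), \eqref{eq:tc} and \eqref{eq:Jp},
\[
H(X_J\mid S_{A^c},J)\le H(X_J\mid S_{A^c},S'_{A^c},J)+I(S;S'_{A^c})\le O(\eta)\Lambda+\Delta .
\]
Subtracting this from (c), and then using (a), (b) and $B\subseteq A\cup B_1$, we obtain
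\begin{align*}
(\tfrac12-O(\eta))\Lambda-\Delta&\le I(X_J;S_{B_2}\mid S_{B_1},J)\\
&\le I(S_A;S_{B_2}\mid S_{B_1})+H(J)+H(X_J\mid S_{A\cup B_1},J)\le\Delta+O(\eta)\Lambda .
\end{align*}
Hence $\Delta\ge\Lambda/8$, which is the inequality $R^2\ge\eta K/8$. This proves the lower bound when $d=2$, and also when $m$ is bounded in terms of $d$.

\emph{A bound for $d\ge3$ and large $m$.} For $j\in J'$, let $i_j$ be the first coordinate in which $X_j$ and $X'_j$ differ. Let $\alpha_j\ne\alpha'_j$ be their values in that coordinate. Let $W$ consist of $J$, $J'$, and the triples $(i_j,\alpha_j,\alpha'_j)$ for $j\in J'$. When $m$ is large in terms of $\eta$,
\[
H(W)\le H(J)+(1+\log m+2\log q)\,\E|J|=O(\eta)\Lambda .
\]
Put $U_i=(S_{B_i},S'_{B_i})$. For $j\in J'$, the vector-valued polynomial
\[
g(x)=\phi(x)\,\frac{x_{i_j}-\alpha'_j}{\alpha_j-\alpha'_j}
\]
has degree at most $d$ and is determined by $W$. It satisfies $g(X_j)-g(X'_j)=\phi(X_j)$. Since \eqref{eq:diff} holds for all $g$ simultaneously, we get
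\[
(\phi(X_j))_{j\in J'}=C_1+C_2,
\]
where $C_i$ is a function of $(U_i,W)$. Moreover, by (c), (d) and \eqref{eq:Jp},
\[
H(X_{J'}\mid U_i,W)\ge H(X_J\mid S_{B_i},J)-I(S;S'_{B_i})-H(W)-h\,\E|J\setminus J'|\ge(\tfrac12-O(\eta))\Lambda .
\]
We also have $(\frac12-O(\eta))\Lambda\le h\,\E|J'|\le\Lambda/2$. Applying Lemma \ref{lem:two} for each value of $(A,B,W)$ and averaging gives
\begin{align}\label{eq:low}
I(U_1;U_2\mid W)\ge\tau\Lambda\Big(\frac1{16d}-O(\eta)\Big)-\frac\Lambda2 .
\end{align}

On the other hand, $S$ and $S'$ are conditionally independent given $S_A$. Therefore
\[
I(U_1;U_2)\le H(U_1)-H(U_1\mid S_A,U_2)\le2H(S_{B_1})-2H(S_{B_1}\mid S_{A\cup B_2})\le2\Delta .
\]
So the left side of \eqref{eq:low} is at most $2\Delta+H(W)$. For $\eta$ small and $m$ large in terms of $d$, it follows that $\Delta\ge\tau\Lambda/(128d)$. Equivalently,
\[
R^2\ge\frac{\eta\,\tau K}{128d}\ge\frac{\eta K}{128d}\Big(\frac m{4d}\Big)^{d-2}.
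\]
This completes the proof of Theorem \ref{thm:main}.

\section{Conclusion}

Over large fields of odd characteristic, we determined the number of extra workers needed for private minibatch computation with linear decoding, up to factors depending only on $d$ and $T$. The sharp constants and the effect of nonlinear decoders remain open. We close by discussing two of our assumptions.

\subsection{Requests for the Full Batch Only}

Once nonlinear encoders are allowed, the problem with $\cJ=[M]$ alone is degenerate. The encoder can sum each monomial of degree at most $d$ over the dataset and give additive shares of these sums to $T+1$ workers. The shares fit in storage when $Mm/K\ge\binom{m+d}d$. Minibatch requests rule this out, because they force the workers to retain every sample.

\subsection{Small Fields and Arbitrary Functions}

For $T=1$, Theorem \ref{thm:ach} holds over every finite field. Every function $\bV\to\bF$ is a polynomial, and $r<q^m$ for every degree. So, for any fixed sample space, $K+O(\sqrt K)$ workers support \emph{all} per-sample functions at once, with an implied constant depending on $q$ and $m$. Our converse uses $\log|\bV|\gg\log K$, and we do not claim a matching lower bound when the field is fixed and $K$ grows.

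\appendices

\section{Proof of Lemma \ref{lem:ach}}\label{app:ach}

Holder $a$ computes $g(Y_a)$. Expand $g(Y_a-z_a)-g(Y_a)$ in the coordinates of $Y_a$ and of the pads that make up $z_a$. Every term has the form $\lambda\,\varphi(Y_a)$, where $\varphi$ is a monomial of degree at most $d-1$ and $\lambda$ depends on between $1$ and $d$ pads. Let $E$ be the union of the sets $\cT$ that index these pads. Each such set contains $a$, so $|E|\le d(T-1)+1=s$. Every member of $B\setminus E$ knows $\lambda$.

The members of $E$ are involved in at most $s$ symbols of the MDS codeword, and the other symbols determine $\psi(Y_a)$ linearly. Hence $\varphi(Y_a)$ is an affine function, with public coefficients, of
\begin{itemize}
\item the values $\psi(Y_n)$ of the holders outside $E$,
\item the stored vectors $P_n+z_n$ of the checkers outside $E$, and
\item the pads in the masks of those checkers.
\end{itemize}
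Each pad is known to all but at most $T$ members of the team, and $b>s+T$. So every listed quantity is known to some member of $B\setminus E$. That member multiplies the corresponding part of the affine function by $\lambda$. Any member of $B\setminus E$ can handle the constant part. \hfill$\blacksquare$

\section{Proof of Lemma \ref{lem:own}}\label{app:own}

We first show that two predictions of $X$ can agree often only if they are correlated.

\begin{lemma}\label{lem:guess}
Let $U,W,Z$ be random variables, with $Z$ independent of $X$. Let $p_j$ be the conditional distribution of $X_j$ given $(U,Z)$. Suppose that $W$ determines a set $L\subseteq[M]$ and probability vectors $w_j$ on $\bV$ for $j\in L$. Then
\[
h\,\E\sum_{j\in L}\langle p_j,w_j\rangle\le I(U;W\mid Z)+\E|L| .
\]
\end{lemma}

\begin{proof}
Condition on $Z$, which leaves $X$ uniform. Fix $L$ and the $w_j$, and let $U$ follow its marginal law. By Jensen's inequality, and because $|\bV|^t\le1+(|\bV|-1)t$ for $t\in[0,1]$,
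\[
\E_U\,2^{h\sum_{j\in L}\langle p_j,w_j\rangle}\le\prod_{j\in L}\E\,|\bV|^{w_j(X_j)}\le2^{|L|}.
\]
So $G=h\sum_{j\in L}\langle p_j,w_j\rangle-|L|$ satisfies $\E\,2^G\le1$ under the product of the laws of $U$ and $W$. Now apply the variational inequality $\E_PG\le D(P\|Q)+\log\E_Q2^G$, with $P$ the joint law and $Q$ the product law.
\end{proof}

Let $j$ be uniform in $[M]$ and independent of $S$, and write $\pi=\pi_j$. Fix a set $B$ and resample outside it. By (R) and \eqref{eq:tc},
\[
Mh\,(1-|B^c|/K)\le H(X\mid S_{B^c})\le Mh\,\E\pi(B)+\Delta .
\]
Since $1-|B^c|/K\ge|B|/N-\epsilon$, this gives
\begin{align}\label{eq:one}
\E\pi(B)\ge|B|/N-\eta .
\end{align}
Next let $B,B'$ be disjoint. Apply Lemma \ref{lem:guess} with $Z$ constant, $U=S_B$, $W=S_{B'}$, $L=[M]$, and $w_j$ the conditional distribution of $X_j$ given $S_{B'}$. As $\pi_j(B)\pi_j(B')\le\langle p_j,w_j\rangle$, we get
\begin{align}\label{eq:both}
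\E\,\pi(B)\pi(B')\le\epsilon+1/h\le\eta .
\end{align}

Let $f(B)=1$ if $B$ reads $j$, and $f(B)=0$ otherwise. We draw three conclusions.
\begin{itemize}
\item For disjoint $B,B'$, \eqref{eq:both} gives $\Pr[f(B)=f(B')=1]\le4\eta$.
\item By \eqref{eq:one} and \eqref{eq:both}, $\E(1-\pi(B))(1-\pi(B^c))\le3\eta$. Hence $\Pr[f(B)=f(B^c)=0]\le12\eta$.
\item Pointwise, $\pi(B)\le f(B)+\mathbf 1[f(B)=f(B^c)=0]+2\pi(B)\pi(B^c)$. Hence $\E f(B)\ge|B|/N-15\eta$.
\end{itemize}

Call a partition of $[N]$ into eight possibly empty parts \emph{good} if it has a part such that a union of parts has $f=1$ exactly when it includes that part. Every fixed partition is good with probability $1-O(\eta)$. Indeed, the expected number of parts with $f=1$ is at least $1-O(\eta)$, and this number exceeds $1$ with probability $O(\eta)$. So it equals $1$ with probability $1-O(\eta)$. Outside events of total probability $O(\eta)$, the first conclusion then gives $f=0$ on all unions that omit this part. The second gives $f=1$ on their complements.

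Take the partition generated by three independent uniform sets $B,B',B''$. Let $\gamma$ be the probability that it is not good, given $(j,S)$, so that $\E\gamma=O(\eta)$. For a good partition,
\begin{gather*}
f(B\triangle B')=f(B)\oplus f(B'),\qquad f(B^c)=1\oplus f(B),\\
f((B\cap B')\triangle B'')=f(B)f(B')\oplus f(B'').
\end{gather*}
The linearity test \cite{blr,bchks} states that a Boolean function violating the first identity with probability at most $\gamma$ differs on at most a $\gamma$ fraction of inputs from some parity $\chi(B)=|B\cap D|\bmod2$. Every argument of $f$ above is uniformly distributed. So $\chi$ violates each of the other two identities with probability at most $5\gamma$.

Suppose that $\gamma<1/20$. The second identity gives $D\ne\emptyset$. The third fails for $\chi$ exactly when
\[
\sum_{a,a'\in D,\ a\ne a'}\mathbf 1[a\in B]\,\mathbf 1[a'\in B']
\]
is odd. If $|D|\ge2$, this is a nonzero bilinear form over $\bF_2$, so it is odd with probability at least $1/4$. Hence $D$ is a singleton, and we let $o_j$ be its element. If $\gamma\ge1/20$, set $o_j=1$. In both cases, $f(B)\ne\mathbf 1[o_j\in B]$ for at most a $20\gamma$ fraction of the sets $B$. Averaging over $(j,S)$ proves the lemma. \hfill$\blacksquare$

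\section{Proof of Lemma \ref{lem:est}}\label{app:est}

We use the following form of Shearer's inequality, which follows from the chain rule. If an independent random set $A$ contains each index with probability $p$, then $\E_AH(V_A\mid W)\ge p\,H(V\mid W)$.

Fix $D\subseteq[N]$ and a function $W$ of $S$, and let $A\subseteq D^c$ contain each worker of $D^c$ with probability $p$. Shearer's inequality and \eqref{eq:tc} give
\begin{align}\label{eq:sh}
\E_A\,I(S_A;S_D,W)\le p\Big(\sum_{n\notin D}H(S_n)-H(S_{D^c}\mid S_D,W)\Big)\le p\,(\Delta+H(W)).
\end{align}
We also use that a bit with mean $p$ has entropy at most $p\log(e/p)$.

\emph{(a)} Each $j$ lies in $J$ with probability $\delta/2$, and $1/\delta=R/\eta\le K$. So $H(J)\le\frac12\delta M\log(2eK)$, which is $O(\eta)\Lambda$ by \eqref{eq:small}.

\emph{(b)} Given $S_B$ and $J$, we can describe $X_J$ as follows. For each $j\in J$, use one bit to say whether $B$ reads $j$. If it does, $X_j$ is the unique value with posterior probability above $1/2$. If it does not, state $X_j$. The set $A$ is independent of $(B,S)$, so by Lemma \ref{lem:own} the expected number of unread samples in $J$ is $O(\eta)\delta M$. This proves (b). The same description, applied to the uniform set $B^c$, gives
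\begin{align}\label{eq:half}
H(X_{J_{B^c}}\mid S_{B^c},o)=O(\eta)Mh .
\end{align}

\emph{(c)} Apply Shearer's inequality to the variables $X_{J_{\{a\}}}$ with $a\in B$. This gives
\begin{align*}
H(X_J\mid S_{B_2},J)&\ge H(X_J\mid S_{B^c},o)\ge\delta\,H(X_{J_B}\mid S_{B^c},o)\\
&\ge\delta\big(H(X)-H(o)-H(S_{B^c})-H(X_{J_{B^c}}\mid S_{B^c},o)\big).
\end{align*}
Here $H(o)\le M\log N$, and $H(S_{B^c})\le(1+\epsilon)Mh/2$ on average over $B$. Together with \eqref{eq:half}, this proves (c) for $i=2$. The substitution $B\mapsto B^c\triangle A$ preserves the law of $(A,B)$ and the set $A\cap B$, and it exchanges $B_1$ and $B_2$. This gives the case $i=1$.

\emph{(d)} Given $B_i$, each worker outside $B_i$ lies in $A$ with probability $2\delta/(1+\delta)\le2\delta$. By \eqref{eq:sh}, $I(S_A;S_{B_i})\le2\delta\Delta\le\eta\Lambda$.

\emph{(e)} Fix a worker $a$, and write $J_a=J_{\{a\}}$ and $W_a=(J_a,X_{J_a})$. By privacy, $S_a$ is independent of $X$. We can therefore apply Lemma \ref{lem:guess} with $Z=S_a$, $U=S_{A\setminus\{a\}}$, $W=W_a$, $L=J_a$, and $w_j$ the point mass at $X_j$. Using \eqref{eq:sh} with $D=\{a\}$, we obtain
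\[
h\,\E\sum_{j\in J_a}\pi_j(A\cup\{a\})\le\delta\,(\Delta+H(W_a))+\E|J_a| .
\]
The sets $J_a$ partition $[M]$. Hence $\sum_a\E|J_a|=M$, and
\[
\sum_aH(W_a)\le Mh+\sum_{j}\sum_aH(\mathbf 1[o_j=a])\le Mh+M\log(eN)=O(Mh).
\]
The event $a\in A$ is independent of $(A\setminus\{a\},S)$, and $J\subseteq J_A$. Therefore
\[
h\,\E\sum_{j\in J}\pi_j(A)\le\delta\sum_a h\,\E\sum_{j\in J_a}\pi_j(A\cup\{a\})\le\Lambda\big(\delta N\epsilon+O(\delta)+1/h\big).
\]
Finally, $\delta N\epsilon=\eta N/K\le2\eta$ and $\delta\le\eta$. This proves (e). \hfill$\blacksquare$

\section{Proof of Lemma \ref{lem:two}}\label{app:two}

Let $\mu=\lfloor m/(d-1)\rfloor\ge m/2d$, $\nu=\lceil\mu/2\rceil$ and $\tau=\nu^{d-2}$. For $x\in\bV$, take disjoint blocks $x^{(1)},\dots,x^{(d-1)}$ of $\mu$ coordinates each, and define
\[
\phi(x)=x^{(1)}\otimes\dots\otimes x^{(d-1)} .
\]
We first show that, for independent uniform $x_1,\dots,x_\tau\in\bV$ and every tensor $v$,
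\begin{align}\label{eq:anti}
\Pr\Big[\sum_{i=1}^\tau(-1)^i\phi(x_i)=v\Big]\le|\bV|^{-\tau/8d}.
\end{align}

Put $p=q^{\nu-1-\mu}\le q^{-\mu/2}$. We claim that if a subset of $(\bF^\mu)^t$ has density greater than $tp$, then the tensor products of its tuples span a space of dimension at least $\nu^t$. The case $t=0$ is trivial. For $t\ge1$, consider the first components whose fibre has density greater than $(t-1)p$. They have density greater than $p$, so there are more than $q^{\nu-1}$ of them. Hence $\nu$ of them are linearly independent, and the claim follows by applying induction to their fibres.

Let $y_i=x_i^{(1)}\otimes\dots\otimes x_i^{(d-2)}$, and let $\rho$ be the rank of $y_1,\dots,y_\tau$. The span of $y_1,\dots,y_{i-1}$ has dimension less than $\nu^{d-2}$. By the claim, $y_i$ falls in this span with conditional probability at most $(d-2)p$. Given all the $y_i$, the sum in \eqref{eq:anti} is a linear function of rank $\mu\rho$ in the blocks $x_i^{(d-1)}$. So the probability in \eqref{eq:anti} is at most
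\[
\E\,q^{-\mu\rho}\le\big(q^{-\mu}+(d-2)q^{-\mu/2}\big)^\tau\le q^{-\mu\tau/4}
\]
when $m$ is large. This proves \eqref{eq:anti}.

Write $\Phi(Y)=(\phi(Y_1),\dots,\phi(Y_n))$, and define a random walk as follows. Draw $C^{(0)}$ from the law of $C_1$. For odd $i$, draw $Y^{(i)}$ from the law of $Y$ given $C_1=C^{(i-1)}$. For even $i$, draw it from the law of $Y$ given $C_2=C^{(i-1)}$. In both cases use fresh randomness, and set $C^{(i)}=\Phi(Y^{(i)})-C^{(i-1)}$. The $C^{(i)}$ are distributed alternately as $C_1$ and $C_2$, so the chain rule gives
\[
H(Y^{(1)},\dots,Y^{(\tau)}\mid C^{(0)})\ge\tau\,(nh-\xi_1-\xi_2).
\]
The pair $(C^{(0)},C^{(\tau)})$ determines $\sum_i(-1)^i\Phi(Y^{(i)})$. By \eqref{eq:anti}, applied in each of the $n$ positions, at most $|\bV|^{n\tau(1-1/8d)}$ sequences have a given value of this sum. Hence
\[
H(C^{(\tau)})\ge\tau\Big(\frac{nh}{8d}-\xi_1-\xi_2\Big).
\]
Finally, $Y$ and either of $C_1,C_2$ determine the other. So $I(C_1;C_2)\ge H(C_i)-nh$ for both $i$, and the lemma follows. \hfill$\blacksquare$

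\section{Proof of Theorem \ref{thm:lin}}\label{app:lin}

We may assume that $t=\lfloor d/4\rfloor\ge1$. Let $x$ be one of the $Mm$ coordinates of the dataset. Call a set of workers \emph{blind} to $x$ if $x$ is not in the span of the linear forms that they store. By privacy, every singleton is blind.

As in \cite{biw}, no $d$ blind sets can cover $[N]$. Otherwise, for each of these sets choose a shift of the data and keys that changes $x$ by $1$ and leaves the storage of that set unchanged. Apply the $d$ corresponding difference operators to the identity $x^d=\sum_nF_n(S_n)$ given by validity. The result is $d!=0$, a contradiction.

We use Talagrand's two-point control inequality \cite[Thm.~3.1.1]{talagrand}. Let $P$ be a product measure on $\{0,1\}^N$ and let $\mathcal D\subseteq\{0,1\}^N$. Define
\[
\sigma(v)=\min_{y,y'\in\mathcal D}\big|\{n:v_n\notin\{y_n,y'_n\}\}\big| .
\]
Then $\E_P2^{\sigma}\le P(\mathcal D)^{-2}$.

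Let $P$ select each worker with probability $1/t$, and let $\mathcal D$ be the family of blind sets. Every set $v$ is covered by two blind sets and at most $\sigma(v)$ singletons. If $P(\mathcal D)\ge1/2$, then $\E\sigma\le2$. Applying this to each class of a uniformly random $t$-coloring of $[N]$ shows that $[N]$ has a cover by at most $4t\le d$ blind sets, which is impossible.

So a $P$-random set recovers each coordinate with probability greater than $1/2$. A set $B$ stores at most $|B|Mm/K$ independent linear forms, and therefore recovers at most that many coordinates. Taking expectations gives $N/(tK)\ge1/2$. \hfill$\blacksquare$

\end{document}
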